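# Constructing optimal padded partitions efficiently, for every norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that is constant on the cells of a partition resists every perturbation that stays inside a cell. Padded random partitions therefore give provable adversarial robustness. Every norm on $\mathbb R^d$ admits such partitions with padding parameter $O(d)$, which is optimal, but the known general constructions need exponential time to find the cell of a point. We show that exponential time is unnecessary. Given an oracle for an arbitrary norm, we obtain the optimal parameter $O(d)$ in quasi-polynomial time and the parameter $O(d\log d)$ in polynomial time. The polynomial-time construction is optimal for $\ell_p$ with fixed $1<p<\infty$ and for all Schatten norms. Our main tool is a comparison inequality that controls a randomized search through exponentially many cell centers, simultaneously for all perturbations of the input.

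## 1 INTRODUCTION

Accurate classifiers can often be fooled by tiny changes to their input (Szegedy et al., 2014). Głuch and Urbanke (2020) proposed a repair that uses the classifier $f$ as a black box: draw a random partition of $\mathbb R^d$ and give each cell a single label, learned from $f$. The partition has *padding parameter* $\Gamma$ if its cells have diameter at most $\Delta$ and each ball of radius $t$ is cut with probability at most $\Gamma t/\Delta$. If the classes are $\Gamma\epsilon/\alpha$ apart, the repaired classifier has adversarial risk $O(R(f)+\alpha)$ at radius $\epsilon$, where $R(f)$ is the risk of $f$.

They worked in $\ell_2$ with two partitions. Shifted cubes are fast but have $\Gamma\asymp d^{3/2}$. Ball carving has $\Gamma=O(d)$ but searches a net of exponential size. They asked for faster algorithms with the guarantee of ball carving. The gap can be wider for other threat models: in $\ell_1$, cubes have $\Gamma\asymp d^2$. This leads to the following question.

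*Given only an oracle for a norm, can we locate points in an optimally padded partition without an exponential search?*

The existence question is well understood. Random metric partitions were developed by Bartal (1996), Charikar et al. (1998) and Gupta et al. (2003), among others. The best parameter has order $d$ for every norm (see Naor, 2021).

Efficient constructions have stayed near $d^{3/2}$ even in $\ell_2$. For the related notion of consistent hashing, Czumaj et al. (2022) obtain gap $O(d/\log d)$ in exponential time and $O(d^{3/2})$ in polynomial time; Filtser et al. (2025) extend the latter to a tradeoff. Hopkins et al. (2024) meet the same barrier for tilings of small surface area, where the lattices of Micciancio (2004) save only logarithmic factors. Fast decompositions of a given finite set (Krauthgamer et al., 2026) address a different problem, since an adversary may move to any point of a ball. Moreover, even an optimal Euclidean partition can lose a factor $\sqrt d$ when another norm is approximated by an ellipsoid.

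**Our contributions:** For **every** norm on $\mathbb R^d$, and radii $t\ge\Delta/d^3$, we construct:

- a partition with the optimal parameter $O(d)$ and point location in time $\exp(O(\log^4d))$ (Theorem 1);
- a partition with parameter $O(d\log d)$ and point location in time $\mathrm{poly}(d)$ (Theorem 2). For many norms its parameter is $O(d)$.

The first partition serves all these radii at once, while the second is built for a given radius. The running times are worst-case, and the adversary may know all the randomness. The partition-based robust classifier can therefore be evaluated within these times for any norm (Theorem 3). We do not obtain $O(d)$ and polynomial time simultaneously for all norms.

## 2 OUR TECHNIQUES

### 2.1 Searching for a center

Ball carving assigns to $x$ a random nearby center, using randomness shared by all points. It is a form of correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007; Kindler et al., 2008). A proposed center is exponentially unlikely to be acceptable, so we build centers in pieces. Along a binary tree we combine two short weighted lists of pieces and thin the result by hashing. This resembles the generalized birthday algorithm (Wagner, 2002), priority sampling (Duffield et al., 2007) and divide-and-conquer particle methods (Lindsten et al., 2017).

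### 2.2 Thinning against an adversary

The adversary has a whole ball in which to find a point that changes the lists. We thin softly, by tagging each candidate with a noisy copy of its log-weight. Our comparison inequality says that, even under a supremum over the ball, this costs no more than multiplying the log-weight of each piece by a factor close to $1$.

### 2.3 Arbitrary norms

The natural noise density $e^{-\|y\|}$ has no product structure. We cut it into pieces in *time*, using stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). The log-weights of the pieces add up to a function that is exactly $1$-Lipschitz in the given norm. Euclidean geometry enters only through the error caused by the multipliers. It loses a factor $\log d$ there, which we absorb by thinning more softly.

### 2.4 Randomized smoothing

Gaussian noise is a product, and the lists can then be computed in polynomial time. With parameters that allow this, we control only pairs of points. We pass to whole balls by applying randomized smoothing (Cohen et al., 2019) to the partition itself, after a random rotation. The analysis follows the chaining argument of Schechtman (1989).

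## 3 PRELIMINARIES

Let $\|\cdot\|$ be a norm with closed unit ball $K$, and let $B_t(x)=x+tK$. We write $|\cdot|$ for the Euclidean norm, $G$ for a standard Gaussian vector, and $\|\cdot\|_{\psi_2}$ for the subgaussian norm. For $T\subset\mathbb R^d$ put
$$w(T)=\mathbb E\sup_{u\in T}\langle G,u\rangle,\qquad \mathrm{rad}(T)=\sup_{u\in T}|u|.$$
The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line. We assume that $d$ is large, since cubes suffice in bounded dimension.

Running time counts norm evaluations, elementary operations on real numbers, and uniform or Gaussian samples. We assume $|u|\le\|u\|\le2^{\mathrm{poly}(d)}|u|$ in the input coordinates. Appendix A treats two numerical subroutines, and Appendix B contains the deferred proofs.

**Fact 1 (Normal position).** After a linear change of coordinates,
$$|u|\le\|u\|\ \text{ for all }u,\qquad \mathbb E\|G\|\le3d,\qquad w(K)\le\kappa:=C\ln d.$$
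Such coordinates can be found in polynomial time with failure probability at most $d^{-3}$.

This is the $\ell$-position of Lewis, Figiel–Tomczak-Jaegermann and Pisier; see Appendix A.1.

**Fact 2 (Majorizing measures;** Talagrand, 1987; Vershynin, 2018, §§8.5–8.6**).** Let $T\subset\mathbb R^d$ be compact. Suppose a continuous process satisfies $\|X_u-X_{u'}\|_{\psi_2}\le|u-u'|$ on $T$. For $r\ge1$, with probability at least $1-2e^{-r^2}$,
$$\sup_{u,u'\in T}|X_u-X_{u'}|\le C\big(w(T)+r\,\mathrm{rad}(T)\big).$$

**Fact 3 (Symmetrization and contraction;** Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12**).** Let $\chi_v$ be finitely many independent random $\theta$-Lipschitz functions on $\mathbb R$ with $\chi_v(0)=0$. Let $\varepsilon_v$ be independent uniform signs. Then, with $s=(s_v)$ ranging over any fixed bounded set,
$$\mathbb E\sup_s\Big|\sum_v\big(\chi_v(s_v)-\mathbb E\chi_v(s_v)\big)\Big|\le4\theta\,\mathbb E\sup_s\Big|\sum_v\varepsilon_vs_v\Big|.$$

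## 4 RANDOM PARTITIONS

**Definition 1 (Padded partition).** A random partition $\Pi$ of $\mathbb R^d$ is $(\Delta,\beta,\delta)$-*padded* if every cell has diameter at most $\Delta$ and, for every $x$,
$$\mathbb P[B_{\Delta/\beta}(x)\not\subseteq\Pi(x)]\le\delta.$$
*Point location* means computing a name for the cell $\Pi(x)$ from $x$ and the random seed.

The following known bound (see Naor, 2021) is our benchmark.

**Lemma 1.** *For every norm and $\beta>1$, a $(\Delta,\beta,\delta)$-padded partition has $\delta\ge1-e^{-d/\beta}$.*

**Definition 2 (Rounding).** A *rounding* is a random map $\Phi:\mathbb R^d\to\mathbb R^d\cup\{\bot\}$. It has *reach* $\rho$ if, for every $x$, with probability at least $1/8$ we have $\Phi(x)\ne\bot$ and $\|\Phi(x)-x\|\le\rho$.

**Lemma 2.** *A rounding $\Phi$ of reach $\rho$ gives a random partition with cells of diameter at most $4\rho$. Point location uses $O(\log d)$ independent copies of $\Phi$. If $\Phi$ is nonconstant on $B_t(x)$ with probability at most $q$, then this ball is cut with probability at most $8q+16t/\rho+d^{-3}$.*

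We first build a rounding $\Phi_0$ that works well on $[0,d]^d$. Its *periodic extension* is
$$\Phi(x)=y+\Phi_0(x-y),$$
where $y$ is the lower corner of the cube containing $x$ in an independent, uniformly shifted grid of side $d$. Translations and rotations leave $\bot$ unchanged. The extension is stationary: $\Phi(\cdot+a)-a$ has the law of $\Phi$ for every $a$. A set $x+T$ meets more than one cube with probability at most $2\,\mathrm{rad}(T)$.

## 5 FROM A NOISE MODEL TO A ROUNDING

**Definition 3 (Model).** Let $n=2^L$, and let $\zeta_1,\dots,\zeta_n$ be independent standard Gaussian vectors. A *model* consists of a *center* $z(\zeta)\in\mathbb R^d$ and functions $\lambda_i(x;\zeta_1,\dots,\zeta_i)$, continuous in $x$, with $\mathbb E_{\zeta_i}e^{\lambda_i}=1$. It is a *product model* if $\lambda_i$ does not depend on the *history* $\zeta_1,\dots,\zeta_{i-1}$.

Fix a positive probability density $\varphi$ on $\mathbb R$ and a number $D\ge\ln(4n)$ such that $e^{-D}\le\varphi\le1$ on $[-D,D]$. Put $J=\lceil e^{2D}\rceil$.

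Consider the complete binary tree with leaves $1,\dots,n$. A *label* of a leaf is an index $j\in[J]$. A label of an internal node $v$ is a triple $(a,b,j)$, where $a,b$ are labels of its left and right children $v',v''$ and $j\in[J]$.

The seed consists of standard Gaussians $\zeta_{i,j}$, a hash function $\tau_v$ on the labels of each internal node, and a further hash function $\tau_*$ on the labels of the root. These objects are independent. Each hash function has pairwise independent values uniform in $(0,1)$. For instance, take an affine function modulo $1$ of the binary encoding of the label, with uniform coefficients.

> **Algorithm 1.** $\mathrm{List}(v,\text{history})$, on input $x$
>
> 1. If $v$ is the leaf $i$, then for each $j\in[J]$ compute $\lambda=\lambda_i(x;\text{history},\zeta_{i,j})$. If $|\lambda|\le D$, keep $j$ with weight $W_j=e^\lambda/J$.
> 2. Otherwise, loop over $a\in\mathrm{List}(v',\text{history})$, then over $b\in\mathrm{List}(v'',\text{history followed by the vectors of }a)$, then over $j\in[J]$. Put
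> $$c=(a,b,j),\qquad \xi=\ln\tau_v(c)-\ln(W_aW_b).$$
> If $|\xi|\le D$, keep $c$ with weight $W_c=e^{-\xi}\varphi(\xi)/J$.

Every kept weight lies in $[e^{-5D},e^{-D}]$. A kept root label $c$ *fires* if $\tau_*(c)\le W_c$. Let $\Phi_0(x)$ be the center of the lexicographically first firing label, or $\bot$ if none fires.

For the analysis, the *data* $(\zeta,\ell)$ of a label are the Gaussian vectors it selects and the *levels* $\ell_v=\ln\tau_v(\cdot)$ of its sublabels. They do not depend on $x$. For arbitrary data, let $\overline W_v(x)$ and $\xi_v(x)$ be given by the formulas of Algorithm 1 with all tests ignored. Let $A_x$ be the event that all the tests pass.

Let $\mathbb P_x$ be the following law on data. The vector $\zeta$ has density $\exp\sum_i\lambda_i(x)$ with respect to Gaussian measure. The offsets $\xi_v(x)$ have density $\varphi$ and are independent of each other and of $\zeta$. This determines the levels from the bottom up. With $x$ fixed, write
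$$H_v(u)=\ln\overline W_v(x+u)-\ln\overline W_v(x),\qquad H=H_{\rm root}.$$

**Lemma 3.** *Let $T$ be compact with $0\in T$. Then $d\mathbb P_{x+u}/d\mathbb P_x=e^{H(u)}$, and:*

*(a) $\mathbb P[\Phi_0(x)\ne\bot]\ge\mathbb P_x(A_x)/3$, and $\mathbb P[\Phi_0(x)\in E]\le\mathbb P_x[z\in E]$ for every Borel $E\subset\mathbb R^d$.*

*(b) The probability that $\Phi_0$ is nonconstant on $x+T$ is at most*
$$\mathbb E_x\sup_{u\in T}e^{H(u)}-\mathbb E_x\Big[\mathbf 1\{A_{x+u}\text{ for all }u\in T\}\inf_{u\in T}e^{H(u)}\Big].$$

*(c) Let the subtrees of $v_1,\dots,v_k$ partition an initial segment of the leaves. The expected number of tuples of their labels that are successively kept at some point of $x+T$ is at most*
$$e^{5Dk}\,\mathbb E_x\sup_{u\in T}\exp\sum_{j}H_{v_j}(u).$$
*In a product model, every list at $x$ has expected size at most $e^{5D}$.*

## 6 A ROUNDING FOR AN ARBITRARY NORM

Work in normal position. Let $Y$ have density proportional to $e^{-\|y\|}$, so that $\mathbb E\|Y\|=d$ and $\mathbb E\|Y\|^2=d(d+1)$. Define
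$$\Lambda_s(x,z)=\mathbb E\exp\Big(\langle z,x+Y\rangle-\frac s2|x+Y|^2\Big).$$
Take $n=2^L\in[d^5,2d^5)$, $\zeta_i\in\mathbb R^d$, and $z_{i/n}=(\zeta_1+\dots+\zeta_i)/\sqrt n$. The model has center $z_1$ and
$$\lambda_i(x)=\ln\Lambda_{i/n}(x,z_{i/n})-\ln\Lambda_{(i-1)/n}(x,z_{(i-1)/n}).$$
Here $\Lambda_s$ is the density, with respect to Wiener measure, of the process $z_s=s(x+Y)+\omega_s$, where $\omega$ is a Brownian motion independent of $Y$. So this is a model, and under $\mathbb P_x$ its center has the law of $x+Y+G$. We choose
$$\sigma=10L\kappa,\qquad \varphi(s)=\frac{e^{-|s|/\sigma}}{2\sigma},\qquad D=10L\sigma=O(\log^3d).$$
In the next three lemmas $x\in[0,d]^d$, $0\le t\le1$, and $u$ ranges over $tK$.

**Lemma 4 (Leaves).** *Under $\mathbb P_x$:*

*(a) $|\sum_iH_i(u)|\le t$ for all $u$.*

*(b) For every fixed $m\in[-1,1]^n$, $\big\|\sup_u|\sum_im_iH_i(u)|\big\|_{\psi_2}\le C\kappa t$.*

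*(c) $\max_i|\lambda_i(x)|\le D/2$ with probability at least $1-C/d^2$.*

*Proof.* The sum of the $\lambda_i(x)$ is $\ln\Lambda_1(x,z_1)$. Up to a factor independent of $x$,
$$\Lambda_1(x,z)=\int e^{-|y|^2/2}\,e^{-\|z-x-y\|}\,dy.$$
The triangle inequality gives (a).

Let $a_s(x)=\nabla_z\ln\Lambda_s(x,z_s)$. This is $x$ plus the mean of the density proportional to
$$\exp\big(\langle z_s-sx,y\rangle-s|y|^2/2-\|y\|\big).$$
That density is $s$-strongly log-concave, so its covariance $\Sigma$ satisfies $0\preceq s\Sigma\preceq I$ (Brascamp and Lieb, 1976). The Jacobian of $a_s$ in $x$, with $z_s$ fixed, is $I-s\Sigma$. Hence $b_s(u)=a_s(x+u)-a_s(x)$ satisfies $|b_s(u)-b_s(u')|\le|u-u'|$.

Under $\mathbb P_x$, the process $a_s(x)$ is the conditional mean of $x+Y$ given the path so far, and $d\tilde\omega_s=dz_s-a_s(x)\,ds$ defines a Brownian motion. For every $x'$, Itô's formula gives
$$d\ln\Lambda_s(x',z_s)=\langle a_s(x'),dz_s\rangle-\tfrac12|a_s(x')|^2ds.$$
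Viewing $m$ as a step function on $[0,1]$, we get
$$\sum_im_iH_i(u)=\int_0^1m_s\langle b_s(u),d\tilde\omega_s\rangle-\frac12\int_0^1m_s|b_s(u)|^2ds.$$
The last term has absolute value at most $t^2/2$. The stochastic integral vanishes at $u=0$, and its increment between $u$ and $u'$ has quadratic variation at most $|u-u'|^2$. Since $w(tK)\le\kappa t$ and $\mathrm{rad}(tK)\le t$, Fact 2 gives (b).

Finally, $\mathbb E|x+Y|^2\le2d^3$. By Doob's inequality, $\sup_s|a_s(x)|^2\le n$ except with probability $2/d^2$. On that event each $\lambda_i(x)$ is a stochastic integral of quadratic variation at most $1$, plus a drift in $[0,1/2]$. The exponential martingale bound and a union bound give (c). ∎

For an internal node put $U_v=H_{v'}+H_{v''}$ and $\xi_v=\xi_v(x)$. Then $\xi_v(x+u)=\xi_v-U_v(u)$, so
$$H_v=U_v+\psi_v(U_v),\qquad \psi_v(s)=\frac{|\xi_v|-|\xi_v-s|}{\sigma}.\tag{1}$$
The functions $\psi_v$ are independent of each other and of $\zeta$. They are $1/\sigma$-Lipschitz, vanish at $0$, and satisfy
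$$\mathbb E\psi_v(s)=1-\frac{|s|}\sigma-e^{-|s|/\sigma}\in\Big[-\frac{s^2}{2\sigma^2},\,0\Big].\tag{2}$$

**Lemma 5 (Comparison).** *We have $\mathbb E_x\sup_ue^{H(u)}\le1+Ct$. For any set $V$ of nodes with disjoint subtrees, $\mathbb E_x\sup_u\exp\sum_{v\in V}H_v(u)\le e^{C\kappa^2}$.*

*Proof.* Let $F,U$ be bounded functions of $u$. Let $\psi$ be a random $\theta$-Lipschitz function with $\psi(0)=0$ and $\mathbb E\psi\le0$ pointwise. We claim that, for a uniform sign $\varepsilon$,
$$\mathbb E\sup_ue^{F+\psi(U)}\le\mathbb E\sup_ue^{F+2\theta\varepsilon U}.\tag{3}$$
The argument adapts the proof of the contraction principle. Let $\psi'$ be an independent copy of $\psi$. Since $\mathbb E\psi'\le0$, Jensen's inequality shows that replacing $\psi$ by $\chi=\psi-\psi'$ can only increase the left side. The law of $\chi$ is symmetric. It therefore suffices to show, for fixed $\chi,u,u'$, that $e^p+e^q\le e^P+e^Q$, where
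$$p=F(u)+\chi(U(u)),\qquad q=F(u')-\chi(U(u')),$$
$$P=\sup(F+2\theta U),\qquad Q=\sup(F-2\theta U).$$
Since $|\chi(s)|\le2\theta|s|$, we have $\max(p,q)\le\max(P,Q)$. Since $\chi$ is $2\theta$-Lipschitz, we have $p+q\le P+Q$. The exponential is convex and increasing, so (3) follows.

Apply (3) to the nodes from the top down. When we reach $v$, the exponent is $F+m(U_v+\psi_v(U_v))$, where $m>0$ and none of $F,m,U_v$ depends on $\xi_v$. Condition on everything else. By (2) and (3), we may replace this exponent by
$$F+m(1+2\varepsilon_v/\sigma)(H_{v'}+H_{v''}).$$
At the end,
$$\mathbb E_x\sup_ue^{H(u)}\le\mathbb E\sup_u\exp\sum_im_iH_i(u),\qquad m_i=\prod_{v\text{ above }i}\Big(1+\frac{2\varepsilon_v}\sigma\Big).$$
The multipliers are independent of $\zeta$, and $|m_i-1|\le e^{2L/\sigma}-1\le1/\kappa$. Write
$$\sum_im_iH_i=\sum_iH_i+\sum_i(m_i-1)H_i.$$
By Lemma 4(a), the first sum is at most $t$. By Lemma 4(b), given the signs, the supremum of the absolute value of the second has subgaussian norm at most $Ct$. This proves the first statement.

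For the second, start the same process from $V$. All multipliers lie in $[0,2]$, and Lemma 4(b) applies directly. ∎

**Lemma 6 (Survival).** *We have*
$$\mathbb E_x\Big[\mathbf 1\{A_{x+u}\text{ for all }u\}\inf_ue^{H(u)}\Big]\ge1-Ct-C/d^2.$$

*Proof.* Let $V_k$ be the set of nodes of height $k$, and put $U_i=H_i$ at the leaves. Define
$$q_k=\sup_u\Big(\sum_{v\in V_k}U_v(u)^2\Big)^{1/2},\qquad \mathcal G_k=\{q_0,\dots,q_k\le\sigma\}.$$
The event $\mathcal G_k$ depends only on $\zeta$ and the offsets below height $k$. For $k\ge1$ let
$$r_k=\sup_{m\in[-1,1]^{V_k}}\mathbb E_x\Big[\mathbf 1_{\mathcal G_k}\sup_u\Big|\sum_{v\in V_k}m_vH_v(u)\Big|\Big].$$
Define $r_0$ in the same way without the indicator, so that $r_0\le C\kappa t$ by Lemma 4(b).

Giving both children the coefficient of their parent shows that, for $k\ge1$ and $m\in[-1,1]^{V_k}$,
$$\mathbb E_x\Big[\mathbf 1_{\mathcal G_{k-1}}\sup_u\Big|\sum_{v\in V_k}m_vU_v(u)\Big|\Big]\le r_{k-1}.\tag{4}$$
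Averaging over random signs $m$ and using Khintchine's inequality gives
$$\mathbb E_x[\mathbf 1_{\mathcal G_{k-1}}q_k]\le\sqrt2\,r_{k-1},\qquad\text{and likewise}\qquad\mathbb E_xq_0\le\sqrt2\,r_0.\tag{5}$$

Condition on $\zeta$ and the offsets below height $k$, and split $\sum_vm_v\psi_v(U_v)$ into its mean and its centered part. By Fact 3 and (4), the centered part contributes at most $4r_{k-1}/\sigma$ to the expectation below. By (2), on $\mathcal G_k$ the mean has absolute value at most $q_k^2/(2\sigma^2)\le q_k/(2\sigma)$. With (5), this gives
$$\mathbb E_x\Big[\mathbf 1_{\mathcal G_k}\sup_u\Big|\sum_{v\in V_k}m_v\psi_v(U_v(u))\Big|\Big]\le\frac{5r_{k-1}}\sigma.\tag{6}$$
By (1), (4) and (6), $r_k\le(1+5/\sigma)r_{k-1}$. Hence $r_k\le2r_0$ for all $k\le L$.

Now (5) and Markov's inequality give $\mathbb P_x(\mathcal G_L^c)\le3(L+1)r_0/\sigma\le Ct$. Also $H=\sum_iH_i+\sum_v\psi_v(U_v)$. So Lemma 4(a) and (6) give
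$$\mathbb E_x\big[\mathbf 1_{\mathcal G_L}\sup_u|H(u)|\big]\le t+10Lr_0/\sigma\le Ct.$$

Except with probability $C/d^2+ne^{-5L}\le C/d^2$, all $|\lambda_i(x)|$ and $|\xi_v|$ are at most $D/2$. On $\mathcal G_L$, moving to $x+u$ changes each by at most $\sigma$. When both events hold, every test passes throughout the ball, with margin at least $1$. The inequality $e^H\ge1-|H|$ finishes the proof. ∎

**Corollary 1.** *In normal position there is a rounding of reach $32d$, computable in time $\exp(O(\log^4d))$, that is nonconstant on $B_t(x)$ with probability at most $Ct+C/d^2$, for every $x$ and $t$.*

*Proof.* We may assume $t\le1$. For $x\in[0,d]^d$, Lemmas 3(b), 5 and 6 give the probability bound for $\Phi_0$.

Each loop over $j$ in Algorithm 1 is indexed by a node and a tuple of kept labels as in Lemma 3(c), with $k\le L+1$. The tuple consists of the labels forming the history, followed by $a,b$ if the node is internal. By Lemmas 3(c) and 5, the maximum running time over $B_1(x)$ has expectation at most
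$$\mathrm{poly}(d)\,J\,e^{5D(L+1)+C\kappa^2}=\exp(O(\log^4d)).$$
Stop and return $\bot$ after $d^2$ times this bound. With probability at least $1-d^{-2}$, this changes nothing on $B_1(x)$.

Lemma 6 with $t=0$ and Lemma 3(a) give $\mathbb P[\Phi_0(x)\ne\bot]\ge1/4$. The probability of an output farther than $32d$ from $x$ is at most $\mathbb E\|Y+G\|/(32d)\le1/8$. Take the periodic extension. ∎

## 7 A ROUNDING IN POLYNOMIAL TIME

For Gaussian noise, Algorithm 1 gives the following intermediate estimate.

**Lemma 7.** *There is a stationary rounding $\Phi$, computable in polynomial time, such that for all $x,x'$ and Borel $E\subset\mathbb R^d$,*
$$\mathbb P[\Phi(x)\ne\bot]\ge\tfrac14,\qquad \mathbb P[\Phi(x)\in E]\le\mathbb P[x+G\in E],$$
$$\mathbb P[\Phi(x)\ne\Phi(x')]\le C|x-x'|+d^{-3}.$$

Fix $\alpha\in[d^{-2},1]$ and put $s=\alpha/\sqrt d$. Add to the seed a uniformly random orthogonal matrix $O$ and Gaussian vectors $G_1,\dots,G_N$, all independent, where $N=\lceil Cd\ln d\rceil$.

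> **Algorithm 2.** $\widetilde\Phi(x)$
>
> 1. Let $y$ be the point nearest to $Ox$ in the grid $\frac{s}{10\sqrt d}\mathbb Z^d$.
> 2. If some $z$ is a strict majority among $\Phi(y+sG_1),\dots,\Phi(y+sG_N)$, return $O^{-1}z$. Otherwise return $\bot$.

Algorithm 2 does not know the shape of the perturbation set.

**Lemma 8.** *Let $T\ni0$ be compact and convex, with $w(T)+\mathrm{rad}(T)\sqrt{\ln d}\le c_0\alpha$. For every $x$, with probability at least $1-C\alpha$,*
$$\widetilde\Phi(x+u)=O^{-1}\Phi(Ox)\quad\text{for all }u\in T.$$

*Proof.* By stationarity, $\Phi'=\Phi(Ox+\cdot)-Ox$ has the law of $\Phi$ and is independent of $O$. Put
$$F(y)=\mathbb P_G[\Phi'(y+sG)\ne\Phi'(0)].$$
This is a Gaussian smoothing of an indicator, so it is $1/s$-Lipschitz. For $0\le k\le20\sqrt d$, let $\overline F_k$ be its average over the Euclidean sphere of radius $\rho_k=ks/20$.

Let $\theta$ be a uniform unit vector. Apply Lemma 7 to consecutive points of the sequence
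$$0,\quad sG,\quad sG+\rho_1\theta,\quad sG+\rho_2\theta,\ \dots$$
Its expected length is at most $2\alpha$, and it has $O(\sqrt d)$ steps. So $\Phi'$ changes along it with probability at most $C\alpha$. Therefore $\mathbb E\max_k\overline F_k\le C\alpha$. Except with probability $C\alpha$, all $\overline F_k\le1/20$. Fix such a $\Phi'$.

Let $T_k=\{u\in T:|u|=\rho_k\}$. Two points of $T_k$ can be written as $p\pm q$ with $p\perp q$. Given $Op$, the vector $Oq$ is uniform on a sphere of radius $|q|$ in a space of dimension at least $d-1$. The function $y\mapsto F(Op+y)-F(Op-y)$ is odd and $2/s$-Lipschitz. Concentration on the sphere gives
$$\|F(Ou)-F(Ou')\|_{\psi_2}\le\frac{C|u-u'|}{s\sqrt d}=\frac{C|u-u'|}\alpha\qquad(u,u'\in T_k).$$
It also gives $\|F(Ou)-\overline F_k\|_{\psi_2}\le C\rho_k/\alpha$. By Fact 2, for nonempty $T_k$ and small enough $c_0$, with probability at least $1-C/d^3$,
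$$\sup_{u\in T_k}F(Ou)\le\frac1{20}+\frac C\alpha\big(w(T)+\mathrm{rad}(T)\sqrt{\ln d}\big)\le\frac1{10}.$$
Take a union bound over $k$.

Every $u\in T$ is within $s/20$ of some $T_k$, and Step 1 moves a point by at most $s/20$. So at every grid point reached from $x+T$, each vote differs from $\Phi(Ox)$ with probability at most $1/5$. There are at most $(Cd)^d$ such grid points. Hoeffding's inequality and a union bound finish the proof. ∎

## 8 MAIN RESULTS

The time bounds below cover both drawing the seed and locating any point.

**Theorem 1.** *For every norm on $\mathbb R^d$ and every $\Delta>0$, there is a random partition, computable in time $\exp(O(\log^4d))$, that is*
$$\Big(\Delta,\ \beta,\ \frac{Cd}{\beta}\Big)\text{-padded for every }1<\beta\le d^3.$$

*Proof.* Combine Fact 1, Corollary 1 and Lemma 2. The diameter is at most $128d$. A ball of radius $128d/\beta$ is cut with probability at most $Cd/\beta+C/d^2\le Cd/\beta$. Rescale. ∎

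By Lemma 1, this is optimal up to an absolute constant for each individual norm.

**Theorem 2.** *For every norm on $\mathbb R^d$, $\Delta>0$ and $1<\beta\le d^3$, there is a random partition, computable in time $\mathrm{poly}(d)$, that is*
$$\Big(\Delta,\ \beta,\ \frac{Cd\log d}{\beta}\Big)\text{-padded}.$$
*More generally, suppose we are given coordinates and numbers $M,M'$ with*
$$\mathbb E\|G\|\le M,\qquad w(K)+\mathrm{rad}(K)\sqrt{\ln d}\le M'.$$
*Then $d\log d$ can be replaced by $MM'$.*

*Proof.* By Fact 1 it suffices to prove the second statement. Scale so that $\Delta=64M$. Put $t=\Delta/\beta$ and $\alpha=tM'/c_0$. Duality and Cauchy–Schwarz give $MM'\ge(\mathbb E|G|)^2\ge d/2$, so $\alpha\ge d^{-2}$. We may assume that $\alpha$ is below a small constant, since otherwise the claim is trivial.

By Lemma 8, $\widetilde\Phi$ is nonconstant on $B_t(x)$ with probability at most $C\alpha$. By Lemma 7 and the rotation invariance of $G$, it returns a point within $16M$ of $x$ with probability at least $1/4-1/16-C\alpha\ge1/8$. Apply Lemma 2. ∎

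We now return to classification, in the setting of Głuch and Urbanke (2020). Let $X\sim\mathcal D$ have ground truth $h(X)\in\{-1,1\}$, and define
$$R(f)=\mathbb P[f(X)\ne h(X)],\qquad AR(g,\epsilon)=\mathbb P[\exists x'\in B_\epsilon(X):g(x')\ne h(X)].$$
Let $S(r)$ be the infimum of $\mathcal D(E)$ over sets $E$ whose removal leaves the two classes at distance at least $r$.

Draw a partition and unlabeled samples $Z_1,\dots,Z_m\sim\mathcal D$. Let $g(x)=f(Z_i)$ for the first sample $Z_i$ in the cell of $x$, and let $g(x)=1$ if there is none. Let $\mu_m$ be the probability that the cell of $X$ contains no sample.

**Theorem 3.** *For every norm, classifier $f$, radius $\epsilon>0$ and $\alpha\in[1/d,1]$, the partition can be chosen so that*
$$\mathbb E\,AR(g,\epsilon)\le2S\Big(\frac{Cd\epsilon}\alpha\Big)+R(f)+\alpha+\mu_m.$$
*After the samples are sorted by cell, evaluating $g$ takes time $\exp(O(\log^4d))+O(d\log m)$. With $d\log d$ in place of $d$ inside $S$, it takes time $\mathrm{poly}(d)+O(d\log m)$.*

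*Proof.* Use Theorem 1 or 2, with $\beta$ chosen to make the cut probability at most $\alpha$ and with $\Delta=\beta\epsilon$. Let $Z$ be the first sample in the cell of $X$. The event that this is the $i$-th sample is unchanged when $X$ and $Z_i$ are exchanged. Summing over $i$ gives $\mathbb P[Z\text{ exists and }Z\in E]\le\mathcal D(E)$ for every $E$.

Take $E$ from the definition of $S(2\Delta)$. An adversarial error requires that $B_\epsilon(X)$ is cut, or $Z$ does not exist, or $f(Z)\ne h(Z)$, or one of $X,Z$ lies in $E$. Add these probabilities and take the infimum over $E$. Evaluation consists of point location and binary search. ∎

Theorem 3 removes the exponential search. It does not reduce the number of samples needed to make $\mu_m$ small, which can still be exponential in $d$.

## 9 THOUGHT EXPERIMENTS

### 9.1 The spaces $\ell_p$

Fix $1<p<\infty$ and let $q$ be the dual exponent. Then $\mathbb E\|G\|_p=O_p(d^{1/p})$, $w(K)=O_p(d^{1/q})$ and $\mathrm{rad}(K)=d^{\max(0,1/q-1/2)}$. So Theorem 2 gives the optimal parameter $O_p(d)$ in polynomial time.

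The space $\ell_1$ shows how the constructions differ. Cubes give $d^2$, and comparison with an optimal Euclidean partition gives $d^{3/2}$. Theorem 2 gives $d\sqrt{\log d}$, and Theorem 1 gives $d$.

### 9.2 Perturbations of matrices

Consider the Schatten $p$-norm on $k\times k$ matrices, so that $d=k^2$. The expected operator norm of a Gaussian matrix is $O(\sqrt k)$, and $\mathrm{rad}(K)=k^{\max(0,1/q-1/2)}$. We may therefore take $M=O(k^{1/2+1/p})$ and $M'=O(k^{1/2+1/q})$. Thus $MM'=O(d)$ uniformly in $1\le p\le\infty$. In particular, nuclear-norm and operator-norm perturbations admit optimal partitions in polynomial time.

## 10 OPEN PROBLEMS & RESEARCH DIRECTIONS

The main remaining question is whether every norm admits parameter $O(d)$ in polynomial time. Our proof of Theorem 1 exceeds polynomial time for two reasons. The window $D$ is polylogarithmic, and the right list is recomputed for each left label.

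The polynomial in Theorem 2 has a very large degree, and we make no claim of practicality. It would be useful to know how short the lists can be.

Finally, our guarantees hold for each ball with high probability. Consistent hashing asks that *every* small ball meet few cells. Our arguments do not give this for general norms.

## A Running time discussion

### A.1 Finding the normal position

Put $\mathcal L(B)=(\mathbb E\|BG\|^2)^{1/2}$, and let $A$ maximize $|\det A|$ subject to $\mathcal L(A)\le1$. By polar decomposition we may take $A$ positive definite. The theorems of Lewis, Figiel–Tomczak-Jaegermann and Pisier (Pisier, 1989, Chapters 2–3) give
$$\mathrm{tr}(A^{-1}B)\le d\,\mathcal L(B)\ \text{ for all }B,\qquad w(A^{-1}K)\le Cd\ln d.$$
Taking $B$ of rank one gives $|A^{-1}u|\le d\|u\|$.

Suppose $\|A^{-1}\tilde A-I\|_{\rm op}\le1/2$. The singular values of $2A^{-1}\tilde A$ then lie in $[1,3]$. Since the expectation of a norm is monotone in the Gaussian covariance, the coordinates $x=2d\tilde Ay$ satisfy Fact 1.

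We find $\tilde A$ by convex programming, as in Dadush and Vempala (2012). The ellipsoid method (Grötschel et al., 1988) first gives coordinates with $|u|\le\|u\|\le d^2|u|$. In these coordinates,
$$\|B\|_F\le\mathcal L(B)\le d^2\|B\|_F,\qquad \|A^{-1}\|_{\rm op}\le d^3.$$
By concentration and a net of matrices, polynomially many Gaussian samples approximate $\mathcal L$ uniformly to any inverse-polynomial relative error, with failure probability at most $d^{-3}$. Maximize $\ln\det$ over positive definite matrices under the empirical constraint, and rescale slightly to satisfy the true constraint. On the feasible set, $\ln\det$ is $1$-strongly concave in the Frobenius norm. So inverse-polynomial accuracy gives $\|\tilde A-A\|_F\le1/(2d^3)$.

### A.2 Evaluating the model of Section 6

We have
$$\Lambda_s(x,z)=e^{\langle z,x\rangle-s|x|^2/2}\,\frac{I_s(z-sx)}{I_0(0)},\qquad I_s(\theta)=\int e^{\langle\theta,y\rangle-s|y|^2/2-\|y\|}\,dy.$$
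Except with probability $d^{-2}$, all seed vectors have $|\zeta_{i,j}|\le d$; otherwise we return $\bot$ everywhere. So we need $I_0(0)$, and $I_s(\theta)$ for $s\in\{1/n,\dots,1\}$ and $|\theta|\le\mathrm{poly}(d)$.

Normal position implies $\|u\|\le4d|u|$. Hence these log-concave integrands are concentrated on balls of polynomial radius, where their logarithms have polynomial Lipschitz constants. Such integrals can be computed to relative error $\eta$, with failure probability $\gamma$, in time $\mathrm{poly}(d,1/\eta,\log(1/\gamma))$ (Lovász and Vempala, 2006).

The function $\ln I_s$ also has a polynomial Lipschitz constant in this range. Round $\theta$ to a grid of $\exp(\mathrm{poly}(d))$ points, and use one fixed integration seed for all calls. By a union bound, except with probability $d^{-2}$, this gives deterministic approximations to all the $\lambda_i$ with uniform error $n^{-2}$.

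This error is harmless. The map $s\mapsto s+\ln\varphi(\ell-s)$ is $(1+1/\sigma)$-Lipschitz, so all log-weights and offsets change by at most $2/n$. Thus a computed weight is always at most $e^{2/n}\overline W$. It is at least $e^{-2/n}\overline W$ when the exact tests pass with margin $1$, as they do in Lemma 6. The bound (8) below grows by a factor of at most $e^{1/n}$ and remains below $2$. The probability bounds in Corollary 1 therefore change by $O(d^{-2})$.

## B Omitted proofs

### B.1 Proofs of Section 4

*Proof of Lemma 1.* Put $t=\Delta/\beta$. For a cell $P$, let $P^-=\{x:B_t(x)\subseteq P\}$. Then $P^-+tK\subseteq P$ and $\mathrm{vol}(P)\le\Delta^d\mathrm{vol}(K)$. If $P^-$ is nonempty, the Brunn–Minkowski inequality gives
$$\mathrm{vol}(P^-)^{1/d}\le\mathrm{vol}(P)^{1/d}-t\,\mathrm{vol}(K)^{1/d}\le(1-1/\beta)\,\mathrm{vol}(P)^{1/d}.$$
Sum over the cells meeting a large cube, take expectations, and let the cube grow. This gives $1-\delta\le(1-1/\beta)^d$. ∎

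*Proof of Lemma 2.* Take $k=\lceil24\ln d\rceil$ independent copies $\Phi_j$, and independent radii $\rho_j$ uniform in $[\rho,2\rho]$. Round $j$ *accepts* $x$ if $\Phi_j(x)\ne\bot$ and $\|\Phi_j(x)-x\|\le\rho_j$. Name the cell of $x$ by $(j,\Phi_j(x))$ for the first accepting round. Points that are never accepted form singleton cells. All diameters are at most $4\rho$.

Call a round *bad* if its value or its acceptance decision varies on $B_t(x)$. This has probability at most $q+2t/\rho$. The ball can be cut only if $x$ reaches a bad round or is never accepted. The cut probability is therefore at most
$$\sum_{j\ge1}(7/8)^{j-1}(q+2t/\rho)+(7/8)^k\le8q+16t/\rho+d^{-3}.\qquad∎$$

### B.2 Proofs of Section 5

*Proof of Lemma 3.* Unfolding the weight formula gives
$$\overline W_{\rm root}(x)=J^{-(2n-1)}\prod_ie^{\lambda_i(x)}\prod_v\varphi(\xi_v(x))e^{-\ell_v}.$$
The density of $\mathbb P_x$, with respect to Gaussian measure in $\zeta$ and Lebesgue measure in $\ell$, is $\prod_ie^{\lambda_i(x)}\prod_v\varphi(\xi_v(x))$. This proves the formula for the likelihood ratio.

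There are $J^{2n-1}$ root labels. The data of any one of them are independent, and each level has density $e^\ell\mathbf 1\{\ell<0\}$. So for every nonnegative function $\Psi$ of the data,
$$\mathbb E\sum_c\overline W_c(x)\Psi(c)=\mathbb E_x\big[\Psi\,\mathbf 1\{\ell_v<0\text{ for all }v\}\big].\tag{7}$$
On $A_x$ we have $\ell_v\le-2D+D<0$, so the indicator equals $1$ there. From now on, put $W_c=0$ for labels that are not kept.

(a) Let $Z_v$ be the total weight of the list at $v$, for any fixed history. Let $n_v$ be the number of nodes in the subtree of $v$. We claim that for every label $c^\circ$ of $v$,
$$\mathbb E[Z_v\mid\text{data of }c^\circ]\le(1+e^{-D})^{n_v}\le e^{1/2}<2.\tag{8}$$
The label $c^\circ$ itself contributes at most $e^{-D}$. At a leaf, the other labels contribute at most $1$ in expectation.

At an internal node, each $c=(a,b,j)\ne c^\circ$ still has a uniform hash value, independent of the seeds of both subtrees. Integrating over that value gives at most $W_aW_b/J$. Sum over $j$. Apply the inductive bound first to the right subtree, with the seed of the left subtree fixed, and then to the left subtree. The result is at most $(1+e^{-D})^{n_v-1}+e^{-D}$, which proves (8).

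Let $\nu$ be the number of firing labels. By (7), $\mathbb E\nu=\mathbb P_x(A_x)$. The weight of a root label depends only on its own data. So pairwise independence of $\tau_*$ and (8) give
$$\mathbb E\nu^2\le\mathbb E\nu+\sum_c\mathbb E[W_cZ_{\rm root}]\le3\,\mathbb E\nu.$$
Hence $\mathbb P[\nu>0]\ge(\mathbb E\nu)^2/\mathbb E\nu^2\ge\mathbb P_x(A_x)/3$. By (7) again, the expected number of firing labels with center in $E$ is at most $\mathbb P_x[z\in E]$.

(b) The set of firing labels is constant on $x+T$ unless some $c$ satisfies
$$\inf_uW_c(x+u)<\tau_*(c)\le\sup_uW_c(x+u).$$
This has probability at most $\mathbb E\sum_c(\sup_uW_c-\inf_uW_c)$. Substitute $W_c(x+u)=\overline W_c(x)e^{H(u)}\mathbf 1_{A_{x+u}}$ and use (7) on each term.

(c) Identity (7) holds with the same proof for tuples covering an initial segment, using the product of their weights. If a tuple is kept at $x+u$, that product is at least $e^{-5Dk}$ there. This gives the first bound. In a product model, (7) applies to each subtree separately, which gives the second. ∎

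### B.3 Proofs of Section 7

*Proof of Lemma 7.* For $x\in[0,d]^d$, give each coordinate $j$ its own $d^2$ scalar leaves, with
$$\lambda_i=\zeta_ix_j/d-x_j^2/(2d^2).$$
Add leaves with $\lambda_i=0$ until $n<2d^3$ is a power of two. Let the $j$-th coordinate of the center be $d^{-1}\sum\zeta_i$, summed over the leaves of coordinate $j$. This is a product model, and under $\mathbb P_x$ its center has the law of $x+G$.

Take $D=20\ln d\ge L$, and let $\varphi$ be the centered Gaussian density of variance $D$. Gaussian tail bounds give $\mathbb P_x(A_x^c)\le d^{-4}$.

Differentiate the logarithm of the root weight in a direction $u$. The result is
$$\sum_is_i\prod_{v\text{ above }i}\Big(1+\frac{\xi_v}D\Big),\qquad s_i=\partial_u\lambda_i(x).$$
Under $\mathbb P_x$, the $s_i$ are independent, centered, and independent of the offsets, with $\sum_i\mathbb Es_i^2=|u|^2$. The derivative therefore has second moment $(1+1/D)^L|u|^2\le e|u|^2$. Integrating along a segment gives
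$$\|\mathbb P_x-\mathbb P_{x'}\|_{L^1}\le\sqrt e\,|x-x'|.$$
Lemma 3(b), with $T=\{0,x'-x\}$, now gives
$$\mathbb P[\Phi_0(x)\ne\Phi_0(x')]\le\sqrt e\,|x-x'|+\mathbb P_x(A_x^c)+\mathbb P_{x'}(A_{x'}^c).$$

In a product model each list needs to be computed only once. Sibling lists are independent, so by Lemma 3(c) the expected time is $\mathrm{poly}(d)\,Je^{10D}=\mathrm{poly}(d)$. Return $\bot$ after $d^4$ times this bound, and take the periodic extension. The other two claims follow from Lemma 3(a). ∎
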